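# On Global Register Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study global register allocation: given a control-flow graph with flow-conserving execution frequencies and $N$ identical registers, place loads and stores so that the total memory traffic is minimum. Each variable fits in one register and has its own spill cost, which is paid for every load and every store. Moves between registers are not charged. We give a deterministic 14-approximation algorithm for arbitrary control-flow graphs. With $B$ spare registers, the algorithm's ratio to the $N$-register optimum falls to $1+\frac{\ln B}{2B}+O(1/B)$, regardless of $N$, the program, and the spill costs. We also show that, when $N$ is part of the input, the coefficient $1/2$ cannot be lowered unless P = NP.

## 1. INTRODUCTION

When a program has more live values than the machine has registers, the compiler must insert loads and stores. This paper asks how close to the cheapest placement a polynomial-time compiler can come.

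### 1.1. *Global Register Allocation*

Farach-Colton and Liberatore [13] gave a 2-approximation algorithm for *local* register allocation (LRA), where the program is a single basic block. They present LRA as the first phase of an allocator that later joins the blocks together [20], and they point out that the joining can be expensive in the worst case.

In *global* register allocation (GRA), the traffic of the whole program is minimized. Branches change the nature of the problem. All paths that meet at an instruction must agree on the contents of the registers there, and a value may die on one side of a branch and survive on the other. The interval structure that reduces the placement of loads to network flow in [13] is lost.

### 1.2. *Previous Work*

Global allocators commonly rely on heuristics, such as graph coloring [10] or extensions of the furthest-first rule [7]. Exact integer programming formulations were developed by Goodwin and Wilken [14], Appel and George [2], and Ebner, Scholz, and Krall [12]; see [8] for a survey. Like [2, 12, 13], we treat spilling separately from the assignment of register names.

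For structured programs, Thorup [24] approximates the number of registers needed, and Krause [16] finds optimal allocations in time that is polynomial when the number of registers is fixed. On a single request sequence, Beckmann *et al.* [5] show that caching with write-back costs is MAX SNP-hard. We know of no earlier constant bound on the approximation ratio for spill traffic in general control-flow graphs.

The closest rounding results concern correlated sampling of $k$-element sets, which extends the uniform labeling algorithm of Kleinberg and Tardos [15]. The factor by which rounding stretches $\ell_1$ distances was first bounded by a logarithm of the dimension [11] and then by $O(\log k)$ [19]. Cesari and Colomboni [9], building on Anari, Haqi, and Ma [1], recently bounded it by 6, and by 12 for sets of size at most $k$. These results treat unweighted, symmetric distances, without stores or liveness. In their setting the stretch cannot be less than 2 (see [19]).

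### 1.3. *New Results*

For an integer $B\ge0$, let

$$\lambda_B=\frac{13+\ln(B+1)}{B+1},\qquad R(B)=\frac{\lambda_B}{1-e^{-\lambda_B}}+\frac{4}{5(B+1)}.\tag{1}$$

In the model of Section 2, we find in polynomial time an allocation that uses $N+B$ registers and costs at most $R(B)$ times the optimum for $N$ registers (Theorem 4.3). We have

$$R(0)<14,\qquad R(10)<2,\qquad R(B)=1+\frac{\ln B}{2B}+O(1/B).$$

Thus GRA has a constant-factor approximation with no spare register. Moreover, $O(\varepsilon^{-1}\log\varepsilon^{-1})$ spare registers bring any program within $1+\varepsilon$ of its optimum, however large $N$ is.

We prove a matching lower bound. For every $\varepsilon>0$ and every large enough fixed $B$, it is NP-hard to achieve the ratio $1+(\frac12-\varepsilon)\frac{\ln B}{B}$ with $B$ spare registers, where $N$ is part of the input (Theorem 3.1). Unless P = NP, the best possible ratio is therefore

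$$1+\Big(\frac12+o(1)\Big)\frac{\ln B}{B}\qquad(B\to\infty).$$

We do not determine the best ratio for $B=0$.

### 1.4. *Contents*

Section 2 defines the problem. Section 3 proves the lower bound. Section 4, which can be read independently of Section 3, gives the algorithm. The Appendix illustrates its rounding step.

## 2. PRELIMINARIES

### 2.1. *Programs*

Let $V=\{1,\dots,M\}$ be the set of *variables*. Variable $i$ has a rational *spill cost* $S_i>0$. We write $S(A)=\sum_{i\in A}S_i$, $\|y\|_S=\sum_iS_i|y_i|$, and $p^+=\max\{p,0\}$.

A *program* is a directed graph whose nodes are called *steps*. Each step $v$ either reads or writes a set $a_v\subseteq V$ with $|a_v|\le N$. The step is *empty* if $a_v=\emptyset$. A variable may be written at many steps. There is an empty entry step $s$ without incoming edges and an empty exit step $t$ without outgoing edges. A set $L\subseteq V$ is *live on exit*.

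Each edge $e$ has a rational *frequency* $f_e\ge0$. At every step other than $s$ and $t$, the incoming and outgoing frequencies have equal sums. The edge counts of any terminating run have this property, and so do their averages over many runs.

An edge $e=(u,v)$ *carries* $i$ if some path starting at $v$, possibly of length zero, contains no write of $i$ and ends either at a read of $i$ or, if $i\in L$, at $t$. Let $V_e$ be the set of variables that $e$ carries. The set $V_v$ of variables *live* at $v\neq t$ is the union of $a_v$ and the sets $V_e$ of the edges leaving $v$. We put $V_t=L$. The definitions give two facts for $e=(u,v)$:

- $V_e\subseteq V_u\cap V_v$.
- If $i\notin V_e$, then $i\notin V_v$ or $v$ writes $i$.

### 2.2. *Allocations*

An *allocation* gives each step $v$ a set $Q_v$ of variables held in registers and a set $H_v$ of variables whose memory copy is current. We require that

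- $Q_v\cup H_v=V_v$ and $a_v\subseteq Q_v$;
- $H_v\cap a_v=\emptyset$ if $v$ is a write;
- $Q_s=\emptyset$.

The allocation uses $\max_v|Q_v|$ registers. On an edge $e=(u,v)$, it stores the carried variables that enter $H$ and loads those that enter $Q$. Its cost is

$$\sum_{e=(u,v)}f_e\Big[S\big(V_e\cap(Q_v\setminus Q_u)\big)+S\big(V_e\cap(H_v\setminus H_u)\big)\Big].$$

We denote by $\mathrm{OPT}_N$ the least cost of an allocation that uses at most $N$ registers. The *register pressure* at $v$ is $\rho_v=|V_v|-N$.

### 2.3. *Compulsory Loads*

Our cost includes the compulsory first loads, which [13] leaves out. In the presence of branches, leaving them out makes the problem as hard to approximate as set cover.

To see this, take one unit-cost variable per set, let $N$ be the number of sets, and let $L=\emptyset$. The program reads all the sets and then branches into one path per element. That path writes a temporary and reads it together with all sets that miss the element. The paths then merge. All edges so far have frequency above $N$. After the merge, one unit of flow reads all the sets again, and the rest exits.

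An optimal allocation makes no further loads before the merge, so the sets absent from the registers there form a cover. Conversely, any cover can be evicted just after the first read. The optimal noncompulsory cost is thus the size of a minimum cover.

## 3. HARDNESS OF GLOBAL ALLOCATION

**THEOREM 3.1.** *For every $\varepsilon>0$ and every sufficiently large fixed integer $B$, it is NP-hard, given a program, $N$, and $z>0$, to distinguish*

$$\mathrm{OPT}_N\le z\qquad\text{from}\qquad \mathrm{OPT}_{N+B}>\Big(1+\big(\tfrac12-\varepsilon\big)\frac{\ln B}{B}\Big)z .$$

*This holds even if all spill costs are 1 and every step references at most one variable.*

In our programs, about $k$ variables must be spilled from a slowly changing random list. A cheap allocation essentially fixes a set $X$ and spills the members of $X$ that are on the list. In a yes-instance, their number can be exactly $k$. In a no-instance, it fluctuates with variance about $k$, which forces a safety margin of about $\sqrt{k\ln k}$. The relative loss $(\sqrt{k\ln k}-B)/k$ is largest near $k=2B^2/\ln B$.

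### 3.1. *List Spilling*

An instance of *list spilling* is an undirected graph with rational edge weights $c_{uv}\ge0$. Each node $v$ has a list $A_v\subseteq V_0$ and an integer demand $0\le d_v\le|A_v|$. Let $\mathrm{val}_B$ be the minimum of $\sum_{uv}c_{uv}|Y_u\triangle Y_v|$ over all choices of $Y_v\subseteq A_v$ with $|Y_v|\ge d_v-B$.

**LEMMA 3.2.** *Given such an instance and a rational $\Phi>0$, one can construct in polynomial time a program with unit spill costs and at most one variable per step such that, for $N=|V_0|$ and every $B$,*

$$\mathrm{OPT}_N\le\mathrm{val}_0+1,\qquad \mathrm{OPT}_{N+B}\ge\min\{\Phi,\mathrm{val}_B\}.$$

*Proof.* For each node $v$, create empty steps $v^{\rm in}$ and $v^{\rm out}$, joined by a path that writes $d_v$ new temporaries one at a time. Attach to $v^{\rm out}$ a directed cycle that reads these temporaries and the variables of $V_0\setminus A_v$, one at a time. Omit the cycle if there is nothing to read. Its edges have frequency $\Phi$. It plays the role of the repeated requests in [13, Theorem 3.2].

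For each edge $uv$, add $(u^{\rm out},v^{\rm in})$ and $(v^{\rm out},u^{\rm in})$ with frequency $c_{uv}$. For each $v$, add $(s,v^{\rm in})$ and $(v^{\rm out},t)$ with frequency $\phi$, where $1/\phi$ is $N$ times the number of nodes. The path from $v^{\rm in}$ to $v^{\rm out}$ has frequency $\phi+\sum_uc_{uv}$, so flow is conserved.

Let $L=V_0$. Every edge carries $V_0$. A temporary is live only on its own path, from its write onward, and on its own cycle.

Given a solution $Y$ for $\mathrm{val}_0$, hold $V_0\setminus Y_v$ and the live temporaries in registers at all steps created for $v$, and let $H=V_0$ everywhere. This uses at most $N$ registers. The entry edges cost at most 1 in total, and the two edges created for $uv$ cost $c_{uv}|Y_u\triangle Y_v|$.

Conversely, take an allocation with $N+B$ registers and cost less than $\Phi$. It loads nothing on the attached cycles, so $Q$ is constant around each of them. Hence $Y_v=V_0\setminus Q_{v^{\rm out}}$ is contained in $A_v$ and has at least $d_v-B$ elements. Every variable of $Y_u\setminus Y_v$ is loaded on the route from $u^{\rm out}$ through $v^{\rm in}$ to $v^{\rm out}$. These routes, taken with multiplicities $c_{uv}$, fit within the frequencies. The cost is therefore at least $\mathrm{val}_B$. ∎

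### 3.2. *Exact Hitting Sets*

We use the hardness of label cover [3, 22]. An instance is a bipartite graph with a map $\pi_e:\Sigma\to\Sigma'$ on each edge $e=(u,u')$. A labeling satisfies $e$ if $\pi_e$ maps the label of $u$ to that of $u'$. For every $\zeta>0$ there are finite alphabets $\Sigma,\Sigma'$ for which it is NP-hard to distinguish instances where all edges can be satisfied from those where at most a fraction $\zeta$ can. The next lemma is a list-decoding argument in the manner of [18]. We write $x(C)=\sum_{j\in C}x_j$.

**LEMMA 3.3.** *For every rational $\eta\in(0,1/10]$ there are $q$ and $\tau>0$ for which the following cases are NP-hard to distinguish. The input is a probability distribution on nonempty subsets $C$, of size at most $q$, of a finite set $J$.*

- **Yes:** *Some $J^*\subseteq J$ meets every $C$ in exactly one element.*
- **No:** *Every $x\in[0,1]^J$ with $\Pr_C[\,|x(C)-1|>\tau\,]\le\tau$ satisfies $\Pr_C[\max_{j\in C}x_j>\eta]\le2\eta$.*

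*Proof.* Take label cover with $\zeta=\eta^2/9$, and let $J$ be the set of vertex–label pairs. To draw $C$, pick a uniform edge $e=(u,u')$ and a uniform $b\in\Sigma'$, and output

- $C_u=\{u\}\times\Sigma$ with probability $1-\eta$;
- $C_{u'}=\{u'\}\times\Sigma'$ with probability $\eta/2$;
- $C_{e,b}=\{(u',b)\}\cup\{(u,a):\pi_e(a)\ne b\}$ with probability $\eta/2$.

Let $q=|\Sigma|+|\Sigma'|$ and $\tau=\eta^2/(4|\Sigma'|)$. A labeling that satisfies all edges meets each of these sets exactly once.

Suppose that some $x$ violates the No condition. Call $e$ *good* if every set it can generate has $|x(C)-1|\le\tau$. Given $e$, each such set has probability at least $\eta/(2|\Sigma'|)$, so at most a fraction $\eta/2$ of the edges are not good. For more than a fraction $\eta$ of the edges, $C_u$ has an entry above $\eta$. At least a fraction $\eta/2$ of the edges are therefore good and have such an entry.

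Give each $u$ a label $a$ that maximizes $x_{u,a}$. On one of these edges, with $b=\pi_e(a)$,

$$x_{u',b}-\sum_{a':\pi_e(a')=b}x_{u,a'}=x(C_{e,b})-x(C_u)\ge-2\tau,$$

so $x_{u',b}\ge\eta/2$. Label each $u'$ at random in proportion to $x_{u',\cdot}$, and arbitrarily if these entries all vanish. Since $x(C_{u'})\le2$ on a good edge, the expected fraction of satisfied edges is at least $(\eta/2)(\eta/4)>\zeta$. ∎

### 3.3. *The Cost of a Safety Margin*

Let $w=(w_1,\dots,w_n)$ be uniform on a product of finite sets. Let $w^\ell$ be $w$ with coordinate $\ell$ resampled, and define

$$I(G)=\sum_\ell\mathbf E\,|G(w)-G(w^\ell)|.$$

The next lemma says that a nonnegative function that locally tracks a sum of independent bits must have a large mean. The proof uses a change of measure.

**LEMMA 3.4.** *Fix $q$ and $\eta\in(0,1)$, and let $k\to\infty$. Suppose that $n\le qk$ and that $h(w)=\sum_\ell h_\ell(w_\ell)$, where each $h_\ell$ takes values in $\{0,1\}$, has variance $\sigma^2\ge k/2$. If $F\ge0$ and $I(F-h)\le\sqrt k\,\ln^2k$, then*

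$$\mathbf EF\ge(1-\eta-o(1))\,\sigma\sqrt{\ln k},$$

*where $o(1)$ depends only on $k$, $q$, and $\eta$.*

*Proof.* Put $G=F-h$, $\mu_\ell=\mathbf Eh_\ell$, and

$$\theta=(1-\eta)\sqrt{\ln k}/\sigma\le\sqrt{2\ln k/k}.$$

For each $\ell$, independently draw a fresh uniform value and a coin with bias $\theta$. Let $\tilde w_\ell$ be the fresh value if the coin shows heads, $h_\ell(w_\ell)=1$, and $h_\ell$ vanishes at the fresh value. Otherwise let $\tilde w_\ell=w_\ell$.

The difference $h(w)-h(\tilde w)$ is a sum of independent indicators with mean $\theta\sigma^2\to\infty$. By Chebyshev's inequality, it is at least $(1-o(1))\theta\sigma^2$ with probability $1-o(1)$. We will show that

$$\Pr\big[\,|G(w)-G(\tilde w)|\le\sqrt k\,\big]=1-o(1).\tag{2}$$

Since $F(\tilde w)\ge0$, it then follows that $F(w)\ge(1-o(1))\theta\sigma^2-\sqrt k$ with probability $1-o(1)$. As $F$ is nonnegative, this gives the lemma.

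With respect to the uniform distribution, $\tilde w_\ell$ has density $g_\ell=1-\theta(h_\ell-\mu_\ell)$. The hybrid $w^{[\ell]}=(\tilde w_1,\dots,\tilde w_\ell,w_{\ell+1},\dots,w_n)$ therefore has density $\Lambda_\ell=g_1\cdots g_\ell$.

The variables $\ln g_\ell(\tilde w_\ell)$ are independent and bounded by $2\theta$ in absolute value, so their variances sum to at most $8q\ln k$. For $g\ge1-\theta$, Taylor's theorem gives $g\ln g\le(g-1)+(g-1)^2/(2(1-\theta))$. Hence

$$\mathbf E\ln g_\ell(\tilde w_\ell)\le\frac{\theta^2\mu_\ell(1-\mu_\ell)}{2(1-\theta)}.$$

By Kolmogorov's maximal inequality, with probability $1-o(1)$ every $\ell$ satisfies

$$\ln\Lambda_\ell(w^{[\ell]})\le\frac{(1-\eta)^2\ln k}{2(1-\theta)}+(\ln k)^{2/3}\le\ln\Lambda,\qquad\text{where }\Lambda=k^{(1-\eta)/2}.$$

The $\ell$th coin and fresh value are independent of $w^{[\ell-1]}$, so

$$\mathbf E\Big[\,|G(w^{[\ell]})-G(w^{[\ell-1]})|\cdot\mathbf 1\{\Lambda_{\ell-1}(w^{[\ell-1]})\le\Lambda\}\Big]\le\theta\Lambda\,\mathbf E|G(w)-G(w^\ell)|.$$

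The right-hand sides sum to $\theta\Lambda I(G)=o(\sqrt k)$. Markov's inequality now gives (2). ∎

### 3.4. *The Reduction*

*Proof of Theorem 3.1.* Fix a rational $\eta$ with $0<\eta<\min\{\varepsilon/5,1/10\}$, and take an instance from Lemma 3.3. Let $k=\lceil2B^2/\ln B\rceil$ and $m=k^5$. Asymptotic notation refers to $B\to\infty$ with $\eta,q,\tau$ fixed, and is uniform over instances. In particular, $\sqrt{k\ln k}=(2+o(1))B$.

*Construction.* The set $V_0$ is the union of disjoint pools $P_j$, $j\in J$, each with $m$ variables. For a set $C$, let $w$ have independent coordinates indexed by $\ell=(j,\nu)\in C\times\{1,\dots,k\}$, with $w_\ell$ uniform in $P_j$. Let $A(w)$ be the set of entries of $w$. The list spilling instance has two kinds of nodes.

- There is a node $(C,A)$ for each $C$ and each possible value $A$ of $A(w)$. Its list is $A$. Its demand is $k$ if $|A|=k|C|$ and 0 otherwise.
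- There is a node $(j,A)$ for each $j\in J$ and each $A\subseteq P_j$ with $|A|\le k$. Its list is $A$ and its demand is 0.

For a solution, let $Y(w)$ be the set chosen at $(C,A(w))$ and $Y_j(w)$ the set chosen at $(j,A(w)\cap P_j)$. We choose the edge weights so that the objective is $\mathbf E_C\,\kappa_C$, where

$$\kappa_C=\frac1{|C|+1}\Big(\sum_\ell\mathbf E|Y(w)\triangle Y(w^\ell)|+\sum_{j\in C}\mathbf E|Y(w)\triangle Y_j(w)|\Big).\tag{3}$$

For fixed $B$, the construction takes polynomial time.

*Yes-instances.* From every list, choose the variables that lie in $\bigcup_{j\in J^*}P_j$. All demands are met. The two sums in (3) are at most $2k$ and $(|C|-1)k$, respectively. Hence $\mathrm{val}_0\le k$.

*No-instances.* Fix a solution for $\mathrm{val}_B$. For $i\in P_j$, let

$$g(i)=\Pr[\,i\in Y_j(w)\mid w_{(j,\nu)}=i\,].$$

Because $Y_j(w)$ depends only on the set $A(w)\cap P_j$, this number depends on neither $\nu$ nor $C$. Define $X=\{i:g(i)\ge1/2\}$ and $x_j=|X\cap P_j|/m$.

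Fix $C$. For $\ell=(j,\nu)$, let $Z_\ell(w)$, $Z'_\ell(w)$, and $h_\ell(w_\ell)$ indicate that $w_\ell$ belongs to $Y(w)$, $Y_j(w)$, and $X$, respectively. Put $h=\sum_\ell h_\ell$, $F(w)=(|Y(w)|-k+B)^+$, and

$$D_C=\sum_\ell\Big(\Pr[Z_\ell\ne Z'_\ell]+\sum_{\ell'\ne\ell}\Pr[Z_\ell(w)\ne Z_\ell(w^{\ell'})]\Big).$$

The entries of $w$ and one resampled entry are all distinct except with probability $O(k^2/m)$. The exceptional outcomes change each sum of expectations below by $O(k^4/m)=o(1)$. When the entries are distinct, we have $F(w)=|Y(w)|-k+B$, $|Y(w)|=\sum_\ell Z_\ell(w)$, and

$$|Y(w)\triangle Y(w^{\ell'})|=Z_{\ell'}(w)+Z_{\ell'}(w^{\ell'})+\sum_{\ell\ne\ell'}|Z_\ell(w)-Z_\ell(w^{\ell'})|,$$

$$\sum_{j\in C}|Y(w)\triangle Y_j(w)|=(|C|-1)|Y(w)|+\sum_\ell|Z_\ell(w)-Z'_\ell(w)|.$$

Substituting into (3) gives

$$\kappa_C=k-B+\psi_C+o(1),\qquad\text{where }\psi_C=\mathbf EF+\frac{D_C}{|C|+1}\ge0.\tag{4}$$

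We next show that the solution is close to $X$. Let $\bar w$ agree with $w$ at $\ell$ and be resampled elsewhere. Since $\min\{g,1-g\}\le2g(1-g)$,

$$\begin{aligned}\Pr[Z'_\ell\ne h_\ell]&\le\Pr[Z'_\ell(w)\ne Z'_\ell(\bar w)]\\&\le2\Pr[Z_\ell\ne Z'_\ell]+\sum_{\ell'\ne\ell}\Pr[Z_\ell(w)\ne Z_\ell(w^{\ell'})].\end{aligned}$$

The last step passes from $w$ to $\bar w$ one coordinate at a time. Consequently,

$$\sum_\ell\Pr[Z_\ell\ne h_\ell]\le3D_C.$$

For distinct entries, $F-h=\sum_\ell(Z_\ell-h_\ell)-k+B$. Resampling $\ell'$ changes each term with $\ell\ne\ell'$ only through $Z_\ell$. It changes the term $\ell'$ by at most the sum of that term's absolute values before and after. Since $\mathbf Eh=kx(C)$, we obtain

$$I(F-h)\le7D_C+o(1),\qquad|kx(C)-(k-B+\mathbf EF)|\le3D_C+o(1).\tag{5}$$

We claim that $\mathbf E_C\psi_C\ge(2-8\eta-o(1))B$. We may assume that $\mathbf E_C\psi_C\le2B$. Call $C$ *cheap* if $\psi_C\le B\ln B$. A random $C$ is cheap with probability at least $1-2/\ln B$. For a cheap $C$ and large $B$, (5) gives

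$$|x(C)-1|=O(B\ln B/k)=o(1),\qquad I(F-h)=O(B\ln B)\le\sqrt k\,\ln^2k.$$

The No condition of Lemma 3.3 therefore applies to $x$. With probability at least $1-2\eta-o(1)$, the set $C$ is cheap and has $x_j\le\eta$ for all $j\in C$. For such a set, the variance of $h$ is

$$\sigma^2=k\sum_{j\in C}x_j(1-x_j)\ge(1-\eta)^2k\ge k/2,$$

and Lemma 3.4 gives $\psi_C\ge\mathbf EF\ge((1-\eta)^2-o(1))\,2B$. This proves the claim. By (4), $\mathrm{val}_B\ge k+(1-9\eta)B$ for large $B$.

Finally, apply Lemma 3.2 with $\Phi=k+B$, and put $z=k+1$. A yes-instance has $\mathrm{OPT}_N\le z$. For large $B$, a no-instance has

$$\frac{\mathrm{OPT}_{N+B}}z\ge1+\frac{(1-9\eta)B-1}{k+1}\ge1+\Big(\frac12-5\eta\Big)\frac{\ln B}B.\qquad∎$$

## 4. ALGORITHMS

We solve a linear relaxation and round it in several passes. A pass spills variables by comparing their fractional values with thresholds shared by all steps, as in [6, 15]. As in scaling and alteration methods for covering problems [23], a shortfall may remain. We express this shortfall as a new fractional solution that varies much less along the edges of the program. The next pass can then afford to round it more aggressively.

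### 4.1. *The Linear Relaxation*

Let $y_{vi}$ indicate that $i\in V_v\setminus Q_v$, and let $x_{vi}$ indicate that $i\in H_v$. Dropping integrality gives

$$\min\ \sum_{e=(u,v)}f_e\sum_{i\in V_e}S_i\big[(y_{ui}-y_{vi})^++(x_{vi}-x_{ui})^+\big]\tag{6}$$

subject to

$$\begin{aligned}
&\textstyle\sum_iy_{vi}\ge\rho_v,\qquad 0\le y_{vi}\le x_{vi}\le1,\\
&y_{vi}=0\quad\text{if }i\in a_v,\\
&x_{vi}=0\quad\text{if }i\notin V_v\text{ or }v\text{ writes }i,\\
&y_{si}=1\quad\text{if }i\in V_s.
\end{aligned}$$

With auxiliary variables for the positive parts, this is a linear program. Let $(x,y)$ be an optimal solution and $c^*\le\mathrm{OPT}_N$ its value.

The objective charges nothing when a variable is evicted or dies, and it need not bound the total variation of $y$. It does bound that variation once the values 0 and 1 are identified. Define

$$d(p,p')=\min\{|p-p'|,\,1-|p-p'|\},\qquad d_S(y,y')=\sum_iS_i\,d(y_i,y'_i).$$

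The next lemma extends the idea in [13] of charging a store to the last value range of its variable.

**LEMMA 4.1.** $\displaystyle\sum_{e=(u,v)}f_e\,d_S(y_u,y_v)\le2c^*$.

*Proof.* Decompose $f$ into a nonnegative combination of $s$–$t$ paths and cycles. It suffices to prove the inequality for one variable $i$ and one path or cycle. We omit the index $i$ and the factor $S_i$.

If we have a cycle all of whose edges carry $i$, then the variation of $y$ is twice its total decrease, and the total decrease is the load cost.

Otherwise, delete the edges that do not carry $i$. This leaves segments, possibly single steps, and each deleted edge follows exactly one segment. We have $x=y=0$ at the head of a deleted edge. So a segment $v_0,\dots,v_p$ has either $x_{v_0}=y_{v_0}=0$, or $v_0=s$ and $y_{v_0}=1$.

The deleted edge after the segment, if there is one, contributes $d(y_{v_p},0)=d(y_{v_p},y_{v_0})$. The segment and this edge together contribute at most the variation of the closed sequence $y_{v_0},\dots,y_{v_p},y_{v_0}$, which is

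$$2\sum_{j=1}^p(y_{v_{j-1}}-y_{v_j})^++2(y_{v_p}-y_{v_0})^+.$$

The first term is twice the load cost of the segment. The second vanishes if $y_{v_0}=1$. Otherwise it is at most $2x_{v_p}=2(x_{v_p}-x_{v_0})$, and hence at most twice the store cost of the segment. ∎

### 4.2. *One Rounding Pass*

Number the variables so that $S_1\ge\dots\ge S_M$. As in rounding for weighted paging [4], changes will propagate only toward cheaper variables. A *pass* has parameters $b>0$, $\lambda>0$, and $\gamma$, with

$$\lambda\le\gamma(1-e^{-\lambda}).\tag{7}$$

In particular, $\gamma>1$ and $\gamma>\lambda$. The pass draws independent uniform thresholds $U_1,\dots,U_M\in[0,1)$. For $y\in[0,1]^M$, it defines

$$T(y)=\{i:U_i<\gamma y_i\},\qquad\xi_i=y_i-\mathbf 1\{i\in T(y)\}.$$

It accumulates the errors $\xi_i$ in a counter capped at $b$, and records the overflow:

$$\beta_0=0,\qquad\beta_i=\min\{b,\ \beta_{i-1}+\xi_i\},\qquad z_i=(\beta_{i-1}+\xi_i-b)^+.\tag{8}$$

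This is a form of Lindley's queueing recursion [17]. We call $z=z(y)$ the *residue*.

**LEMMA 4.2.** *A pass has the following properties.*

1. *$0\le z_i\le y_i$, and $z_i=0$ for $i\in T(y)$.*
2. *$|T(y)|+\sum_iz_i\ge\sum_iy_i-b$.*
3. *If $\gamma b\ge M$, then $z=0$.*
4. *For all $y,y'$, we have $\mathbf E\|z(y)-z(y')\|_S\le\delta\,d_S(y,y')$, where $\delta=(1+\gamma)e^{1-\lambda b}$.*

*Proof.* Since $\beta_{i-1}\le b$, we have $z_i\le\xi_i^+$, which gives part 1. Summing $\beta_i+z_i=\beta_{i-1}+\xi_i$ yields

$$\sum_iz_i=\sum_i\xi_i-\beta_M,\tag{9}$$

which gives part 2. We always have $\xi_i\le1/\gamma$, because $i\notin T(y)$ implies $\gamma y_i<1$. Also, $z=0$ whenever no partial sum of $\xi$ exceeds $b$. Part 3 follows.

For part 4, regard $z$ as a function of the sequence $\xi$. Suppose that one entry $\xi_i$ increases by $\alpha\geq0$. By induction in (8), no $\beta_j$ or $z_j$ decreases, and those with $j<i$ are unchanged. By (9), the $z_j$ increase by at most $\alpha$ in total. By the order of the variables, $z$ moves by at most $S_i\alpha$ in the norm $\|\cdot\|_S$.

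Now pass from $\xi$ to the error sequence $\xi'$ of $y'$, one entry at a time. Let $E_i$ be the event that some partial sum, including the empty one, of

$$(\xi'_1,\dots,\xi'_{i-1},\,0,\,\xi_{i+1},\dots,\xi_M)\tag{10}$$

exceeds $b-1/\gamma$. If $E_i$ fails, the residue is zero both before and after the $i$th replacement. Therefore

$$\|z(y)-z(y')\|_S\le\sum_iS_i\,|\xi_i-\xi'_i|\,\mathbf 1\{E_i\}.\tag{11}$$

The factor $|\xi_i-\xi'_i|$ depends only on $U_i$, and $E_i$ is independent of $U_i$. We bound the two factors separately.

First, $\mathbf E|\xi_i-\xi'_i|\le(1+\gamma)|y_i-y'_i|$. The error vanishes identically when $y_i$ is 0 or 1. Comparing the smaller of $y_i,y'_i$ with 0 and the larger with 1 thus also gives the bound $(1+\gamma)(1-|y_i-y'_i|)$. Hence

$$\mathbf E|\xi_i-\xi'_i|\le(1+\gamma)\,d(y_i,y'_i).$$

Second, $\mathbf Ee^{\lambda\xi_j}\le1$, and likewise for $\xi'_j$. Indeed, if $\gamma y_j\ge1$, then $\xi_j\le0$. Otherwise (7) gives

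$$\mathbf Ee^{\lambda\xi_j}=e^{\lambda y_j}\big(1-\gamma y_j(1-e^{-\lambda})\big)\le e^{\lambda y_j}(1-\lambda y_j)\le1.$$

Let $\Sigma_j$ be the $j$th partial sum of (10), frozen once it exceeds $b-1/\gamma$. Then

$$W_j=e^{\lambda(\Sigma_j-b+1/\gamma)}\tag{12}$$

is a supermartingale with $W_M\ge\mathbf 1\{E_i\}$. So $\Pr[E_i]\le W_0\le e^{1-\lambda b}$. Taking expectations in (11) completes the proof. ∎

### 4.3. *The Approximation Algorithm*

**THEOREM 4.3.** *There is a deterministic polynomial-time algorithm that, given a program as in Section 2 and integers $N$ and $B\ge0$, finds an allocation with at most $N+B$ registers and cost at most $R(B)\,\mathrm{OPT}_N$. In particular, GRA has a 14-approximation algorithm.*

The algorithm makes passes $r=0,1,\dots,r^*$, where $r^*$ is the least positive integer with $2^{r^*+2}\ge M$. Pass 0 has $b_0=B+3/4$, $\lambda=\lambda_B$, and a rational $\gamma_0$ with

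$$0\le\gamma_0-\frac{\lambda_B}{1-e^{-\lambda_B}}\le\frac{0.1}{B+1}.$$

Pass $r\ge1$ has $b_r=2^{-r-2}$, $\gamma_r=4^{r+2}$, and $\lambda=\gamma_r-1$. These values satisfy (7) because $1+\lambda\le e^\lambda$. Each pass draws new thresholds and uses them at every step of the program. We write $T_r$ and $\delta_r$ for the selection rule and the constant of Lemma 4.2 in pass $r$.

*Algorithm $\mathscr G$.*

1. Solve (6), and put $y^0_v=y_v$ for every step $v$.
2. For $r=0,\dots,r^*$, let $y^{r+1}_v$ be the residue of $y^r_v$ in pass $r$.
3. Put $Z_v=\bigcup_{r=1}^{r^*}T_r(y^r_v)$ and $Y_v=T_0(y_v)\cup Z_v$.
4. Output $Q_v=V_v\setminus Y_v$ and $H_v=T_0(x_v)\cup Z_v$.

*Proof of Theorem 4.3.* We first analyze random thresholds and then choose them deterministically.

*Feasibility.* By part 1 of Lemma 4.2, $Y_v$ lies in the support of $y_v$. Since $y_v\le x_v$, the set $H_v$ contains $Y_v$ and lies in the support of $x_v$. The constraints of (6) then give $Q_v\cup H_v=V_v$, $a_v\subseteq Q_v$, and $H_v\cap a_v=\emptyset$ at writes. Also $T_0(y_s)=V_s$, so $Q_s=\emptyset$.

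The sets $T_r(y^r_v)$ are disjoint by part 1, and the last residue is zero by part 3. Summing part 2 over the passes gives

$$|Y_v|\ge\rho_v-\sum_{r=0}^{r^*}b_r>\rho_v-B-1.$$

Since $|Y_v|$ and $\rho_v$ are integers, $|Y_v|\ge\rho_v-B$. That is, $|Q_v|\le N+B$.

*Cost.* With all sums over the edges $e=(u,v)$, and for $r\ge1$, define

$$\begin{aligned}
A_0&=\sum f_e\Big[S\big(V_e\cap(T_0(y_u)\setminus T_0(y_v))\big)+S\big(V_e\cap(T_0(x_v)\setminus T_0(x_u))\big)\Big],\\
A_r&=\sum f_e\,S\big(T_r(y^r_u)\triangle T_r(y^r_v)\big),\\
\Delta_r&=\sum f_e\,\|y^r_u-y^r_v\|_S.
\end{aligned}$$

A load that is not counted in $A_0$ concerns a variable of $Z_u\setminus Z_v$. A store that is not counted there concerns a variable of $Z_v\setminus Z_u$. The cost is therefore at most

$$A_0+\sum f_e\,S(Z_u\triangle Z_v)\le\sum_{r=0}^{r^*}A_r.$$

In any pass, $\Pr[i\in T(y)\setminus T(y')]\le\gamma(y_i-y'_i)^+$. Thus $\mathbf EA_0\le\gamma_0c^*$. Lemmas 4.1 and 4.2 give $\mathbf E\Delta_1\le2\delta_0c^*$. Since $\gamma_1=64$,

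$$\mathbf E[A_0+2\gamma_1\Delta_1]\le(\gamma_0+256\,\delta_0)\,c^*.\tag{13}$$

For $r\ge1$ and $g=2^{r+2}\ge8$, we have $\delta_r=(1+g^2)e^{1-g+1/g}$. This decreases in $g$ and is below $1/8$ at $g=8$. Given the earlier passes, therefore,

$$\mathbf E[A_r+2\gamma_{r+1}\Delta_{r+1}]\le(\gamma_r+8\gamma_r\delta_r)\Delta_r\le2\gamma_r\Delta_r.\tag{14}$$

These inequalities telescope, so the expected cost is at most $(\gamma_0+256\,\delta_0)c^*$.

Since $\lambda_B\le13$, we have $\gamma_0\le13.11$ and $\lambda_Bb_0\ge9.75+\ln(B+1)$. Hence

$$256\,\delta_0\le\frac{256\cdot14.11\cdot e^{-8.75}}{B+1}<\frac{0.6}{B+1}.$$

By (1), the expected cost is at most $\big(R(B)-\frac{0.1}{B+1}\big)c^*$.

*Derandomization.* We use pessimistic estimators [21], one pass at a time. For an edge $e=(u,v)$ and a variable $i$, let $W^{e,i}_j$ be the supermartingale (12) for the pair $y^r_u,y^r_v$. Let $\xi_{ui},\xi_{vi}$ be the corresponding errors. Write $\mathbf E_j$ for expectation given $U_1,\dots,U_j$, and define

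$$\Psi_j=\mathbf E_jA_r+2\gamma_{r+1}\sum_{e,i}f_eS_i\,\big(\mathbf E_j|\xi_{ui}-\xi_{vi}|\big)\,W^{e,i}_j.$$

Revealing $U_j$ changes only the first random factor of a summand if $j=i$, and only the second otherwise. So $\Psi$ is a supermartingale. By (11), $\Psi_M\ge A_r+2\gamma_{r+1}\Delta_{r+1}$. The estimates above show that $\Psi_0$ is at most the right-hand side of (13) or (14).

The threshold $U_j$ matters only through its position among the numbers $\gamma_ry^r_{vj}$ and, in pass 0, the numbers $\gamma_0x_{vj}$. We try these polynomially many positions and keep one that minimizes $\Psi_j$. With exact arithmetic, (13) and (14) would then hold without expectations.

The estimator is a sum of polynomially many nonnegative terms whose exponents are polynomially bounded. It can be evaluated to relative error $\epsilon$ in time polynomial in the input size and $\log(1/\epsilon)$. There are $M(r^*+1)$ thresholds to fix. Polynomial precision therefore keeps the total loss below a factor $1+\frac1{140(B+1)}$, which the remaining slack $0.1/(B+1)$ absorbs. The residues are computed exactly, using only additions and comparisons of rationals. ∎

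### 4.4. *Basic Blocks*

On a basic block, the guarantee also holds for the objective of [13], which excludes compulsory loads. In integer program (2) of that paper, each variable $i$ has *value ranges*. These are intervals of steps, and two ranges of the same variable are separated by at least one step.

Evicting $i$ over its $k$th range, written $y_{ik}=1$, costs $S_i$, except that the last range of a variable live on exit is free. A written variable also pays $S_ix_i$, where $x_i\ge y_{ik}$ for all $k$. At least $\rho_j$ of the ranges containing step $j$ must be evicted.

**COROLLARY 4.4.** *For this formulation of LRA, one can find in polynomial time a solution for $N+B$ registers that costs at most $R(B)$ times the optimum for $N$ registers.*

*Proof.* Solve the linear relaxation, with value $c^*$, and raise $y_{ik}$ to 1 on the free ranges of unwritten variables. Let the vector $y_j$ have entry $y_{ik}$ if step $j$ lies in the $k$th range of $i$, and entry 0 if it lies in no range of $i$. Add a zero vector at each end of the block. Then

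$$\sum_jd_S(y_j,y_{j+1})=2\sum_{i,k}S_i\,d(y_{ik},0)\le2c^*,$$

because a free range has $y_{ik}=1$ or $y_{ik}\le x_i$. This replaces Lemma 4.1.

Run the passes on this path with unit frequencies. Evict a range of $i$ if $i\in Y_j$ for some step $j$ in it, and store a written variable if any of its ranges is evicted. At least $\rho_j-B$ ranges containing $j$ are evicted.

The evictions and stores caused by pass 0 have expected cost at most $\gamma_0c^*$. Every other evicted range costs at most $2S_i$ and contributes at least $2S_i$ to $\sum_jS(Z_j\triangle Z_{j+1})$. The cost analysis and derandomization of Theorem 4.3 now apply, with the cost of pass 0 in the role of $A_0$. ∎

For $B=0$, the local algorithm of [13] has the better ratio. The corollary adds that a number of spare registers depending only on $\varepsilon$ gives the ratio $1+\varepsilon$.

## APPENDIX: AN EXAMPLE

The table shows one pass at a step of pressure 2, with the illustrative parameters $\gamma=2$ and $b=1/2$.

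| $i$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $y_i$ | 0.4 | 0.3 | 0.3 | 0.5 | 0.5 |
| $U_i$ | 0.9 | 0.7 | 0.8 | 0.6 | 0.2 |
| $\xi_i$ | 0.4 | 0.3 | 0.3 | −0.5 | −0.5 |
| $\beta_i$ | 0.4 | 0.5 | 0.5 | 0 | −0.5 |
| $z_i$ | 0 | 0.2 | 0.3 | 0 | 0 |

The pass spills variables 4 and 5, and leaves a residue on variables 2 and 3. Suppose that a neighboring step differs only in having $y_2=0.4$. There, variable 2 is also spilled, the counter never reaches $b$, and the residue is zero. Neither the decision nor the residue changes for variable 1, the most expensive one.
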